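\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\convp}{\xrightarrow{p}}
\newcommand{\convd}{\xrightarrow{d}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

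\title[A phase transition for mixed contractions]{A phase transition at $r=n$ for generic mixed contractions of the Gaussian Orthogonal Tensor Ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We contract a symmetric Gaussian tensor of order $r$ and dimension $n$ along $r-2$ independent uniform unit vectors, and let $r/n\to c\in(0,\infty)$. The resulting matrix is normalised using the permanent of the Gram matrix of the directions, in the way that yields the standard semicircle law for fixed $r$. We prove that its spectrum has a sharp phase transition at $c=1$.

For $c<1$, the matrix can be coupled, with vanishing error in operator norm, to a GOE matrix multiplied on both sides by the square root of a Wishart resolvent. Its bulk limit is an explicit law with kurtosis $2/(1-c)$, so it is never a semicircle. The extreme eigenvalues converge to the edges of this law. At $c=1$, the extreme eigenvalues diverge but are $o(\sqrt n)$. For $c>1$, they are of order $\sqrt n$, which is the order of the whole Frobenius norm.

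The permanent has the same threshold. Divided by its mean, it is asymptotically log-normal for $c<1$ and exponentially small for $c>1$. The spectral results extend to symmetric tensors with independent centred entries, the same variances, and polynomially bounded standardised third moments.
\end{abstract}

\maketitle

\section{Introduction}
The \emph{Gaussian Orthogonal Tensor Ensemble} (GOTE) of order $r$ and dimension $n$ is the law of a symmetric tensor $\cG\in(\bbR^n)^{\otimes r}$ with density proportional to $\exp(-\|\cG\|_{\Fr}^2/2r)$. Its distinct entries $\cG_\alpha$ are labelled by multi-indices $\alpha=(\alpha_1,\dots,\alpha_n)$ with $|\alpha|=r$, where $\alpha_a$ counts the occurrences of the index $a$. They are independent centred Gaussians with variances $\sigma_\alpha^2=\alpha!/(r-1)!$.

Put $k=r-2$. Unit vectors $w_1,\dots,w_k\in\bbS^{n-1}$ determine the \emph{contraction}
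\[
M_n=\cG\cdot w_1\otimes\cdots\otimes w_k,\qquad
(M_n)_{ab}=\sum_{i_1,\dots,i_k}\cG_{abi_1\cdots i_k}(w_1)_{i_1}\cdots(w_k)_{i_k}.
\]
It is called \emph{pure} if the directions coincide, and \emph{mixed} in general. Let $A=(w_i^\top w_j)_{i,j\le k}$ be the Gram matrix of the directions, let $\per A>0$ be its permanent, and set
\begin{equation}\label{eq:H}
H_n:=\sqrt{\frac{(r-1)!}{n\per A}}\;M_n .
\end{equation}

The standard semicircle law is known to describe the bulk of $H_n$ in two situations. Au and Garza-Vargas \cite{AGV} proved this for arbitrary directions when $r$ is fixed. Mukherjee and Talukdar \cite{MT} proved it, in expectation, for pure contractions under any growth of $r$. The latter work represents a pure contraction as a rank-two perturbation of a GOE matrix. It gives a similar representation of mixed contractions for $r=4$, and leaves higher orders open.

What does a typical contraction look like when the order is comparable to the dimension? We show that the picture of a semicircle with finitely many spikes breaks down, and that a phase transition occurs at $r=n$. The transition is produced by the symmetry of the tensor. Without symmetry, the law of a contraction of a standard Gaussian tensor would not depend on the directions at all.

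\subsection{Preliminaries on random matrices}
For a symmetric $n\times n$ matrix $B$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, we write $\mu_B=n^{-1}\sum_i\delta_{\lambda_i}$. A GOE matrix $Z_n$ is normalised by $\Var\Tr(Z_nB)=2\|B\|_{\Fr}^2$ for symmetric $B$. Thus $\mu_{Z_n/\sqrt n}$ tends to the semicircle law $\nu_{\mathsf{sc}}$ on $[-2,2]$.

Let $g_1,\dots,g_k$ be independent standard Gaussian vectors in $\bbR^n$, and let $W=\sum_jg_jg_j^\top$. We have \cite{DS}
\begin{equation}\label{eq:DS}
\bbP\big(\|W\|_{\op}^{1/2}>\sqrt n+\sqrt k+t\big)\le e^{-t^2/2}.
\end{equation}
If $k/n\to c$, then $\mu_{W/n}$ tends to the Marchenko--Pastur law $\nu_{\mathsf{MP},c}$, whose right edge is $(1+\sqrt c)^2$. For $c<1$, the smallest nonzero eigenvalue of $W/n$ tends to $(1-\sqrt c)^2$. To the right of the support, the transform $s_c(x)=\int(x-t)^{-1}\nu_{\mathsf{MP},c}(dt)$ is the inverse of the decreasing function
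\[
\Lambda_c(y)=\frac1y+\frac c{1-y},\qquad 0<y<\frac1{1+\sqrt c}.
\]
We shall make repeated use of the factorisation
\begin{equation}\label{eq:D}
D_c(y):=2(1+c)-\Lambda_c(y)=\frac{(2y-1)(1-(1+c)y)}{y(1-y)}.
\end{equation}
Note that $2(1+c)$ exceeds the right edge by $(1-\sqrt c)^2$, so it touches the support exactly when $c=1$.

\subsection{Related works}
Contractions were introduced as a tool for spiked tensor models by Goulart, Couillet and Comon \cite{GCC}. Besides \cite{AGV,MT}, semicircle limits at fixed order appear in \cite{Bon,BI}. We are not aware of an earlier spectral limit theorem for contractions along a number of distinct directions proportional to $n$.

Expected permanents of random Gram matrices were computed in \cite{MC}. In quantum optics, $\per A$ measures the indistinguishability of bosons \cite{Tic}. The representation of a positive semi-definite permanent as a Gaussian integral is classical; see, e.g., \cite{Fyo}.

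That representation turns our problem into one about a disordered Gibbs measure, and we borrow several ideas from spin glass theory. For the Sherrington--Kirkpatrick model at high temperature, El Alaoui and Gaitonde \cite{EG} multiplied the covariance matrix by its predicted inverse and bounded the error in Frobenius norm using overlaps. Proposition~\ref{prop:frob} follows this plan, for moments of every order. Brennecke, Schertzer, Xu and Yau \cite{BSXY} obtained operator norm convergence in that model by a different method. Log-normality of its partition function is due to \cite{ALR}, and a martingale proof to \cite{CN}. Removing one random vector at a time is the cavity method, as used for the perceptron in \cite{Tal}.

\subsection{Our contributions}
For independent uniform directions and $r/n\to c\in(0,\infty)$, we prove the following.
\begin{itemize}\setlength{\itemsep}{4pt}
\item \textbf{A full-rank representation.} For $c<1$, Theorem~\ref{thm:rep} identifies $H_n$ up to an error that vanishes in operator norm.
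\item \textbf{A non-semicircular limit.} For $c<1$, Theorem~\ref{thm:bulk} gives the bulk law and the limits of the extreme eigenvalues.
\item \textbf{A sharp transition.} By Theorem~\ref{thm:super}, the extreme eigenvalues diverge at $c=1$ and have order $\sqrt n$ for every $c>1$.
\item \textbf{Permanents.} Theorem~\ref{thm:per} finds the same threshold for $\per A$. For $c<1$, it also expresses the permanental minors through a resolvent.
\item \textbf{Universality.} Theorem~\ref{thm:univ} extends the spectral results to non-Gaussian tensors under a third moment condition.
\end{itemize}
We do not identify the bulk law for $c\ge1$, nor the limit of $\lambda_1(H_n)/\sqrt n$ for $c>1$.

\subsection{Notational conventions}
We write $a\lesssim b$ for an inequality up to a constant that may depend on fixed parameters but not on $n$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The notation $X_n=O_{\bbP}(Y_n)$ means that $X_n/Y_n$ is tight. We write $X_n\asymp_{\bbP}Y_n$ if $X_n/Y_n$ is positive with probability tending to one and both it and its reciprocal are tight. The rising factorial is $(x)_m=x(x+1)\cdots(x+m-1)$. Euclidean norms of vectors are denoted by $|\cdot|$, and those of matrices and arrays by $\|\cdot\|_{\Fr}$. By \emph{hypercontractivity} we mean the equivalence of moments of Gaussian polynomials of bounded degree, with scalar or Hilbert space coefficients \cite{Jan}.

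\subsection{Organisation}
Section~\ref{sec:main} states the results and Section~\ref{sec:proofs} proves them. Three supporting lemmas are proved in Appendix~\ref{sec:app}.

\section{Main results}\label{sec:main}
We first record a range in which the semicircle law holds for every choice of directions.

\begin{proposition}\label{prop:small}
If $r=o(n)$, then for arbitrary deterministic directions, $\mu_{H_n}\to\nu_{\mathsf{sc}}$ weakly in probability.
\end{proposition}

All the theorems below are stated under the following assumption.
\begin{equation}\label{eq:A}\tag{A}
\begin{gathered}
w_1,\dots,w_k\text{ are i.i.d.\ uniform on }\bbS^{n-1}\text{ and independent of the tensor,}\\
\text{and }r/n\to c\in(0,\infty).
\end{gathered}
\end{equation}

\subsection{Below the threshold}
For $c<1$, define
\[
S:=\sum_{j=1}^kw_jw_j^\top,\qquad R_n:=\Big(I-\frac{S}{2(1+c)}\Big)^{-1}.
\]
With probability tending to one, $R_n$ is well defined and positive definite. On the complementary event we set $R_n=I$.

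\begin{theorem}[Representation]\label{thm:rep}
Assume \eqref{eq:A} with $c<1$. On a suitable probability space there is a GOE matrix $Z_n$, independent of the directions, such that
\[
\Big\|H_n-\frac1{\sqrt n}R_n^{1/2}Z_nR_n^{1/2}\Big\|_{\op}\convp0 .
\]
\end{theorem}

Let $\pi_c$ be the image of $\nu_{\mathsf{MP},c}$ under $x\mapsto\big(1-\frac{x}{2(1+c)}\big)^{-1}$. Let $\nu_c:=\pi_c\boxtimes\nu_{\mathsf{sc}}$ be the law of $\mathsf t^{1/2}\mathsf s\,\mathsf t^{1/2}$, where $\mathsf t\sim\pi_c$ and $\mathsf s\sim\nu_{\mathsf{sc}}$ are free. Put
\[
\Phi_c(y):=\frac{4(1+c)^2\,y^2(1-y)}{(2y-1)(1-(1+c)y)},\qquad
E_c:=\min_{\frac12<y\le\frac1{1+\sqrt c}}\sqrt{\Phi_c(y)} .
\]

\begin{theorem}[Bulk and edge]\label{thm:bulk}
Assume \eqref{eq:A} with $c<1$. Then $\mu_{H_n}\to\nu_c$ weakly in probability, and
\[
\big(\lambda_1(H_n),\lambda_n(H_n)\big)\convp(E_c,-E_c).
\]
The law $\nu_c$ is symmetric, $E_c$ is the largest point of its support, and
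\begin{equation}\label{eq:moments}
\int x^2\,d\nu_c=(1+c)^2,\qquad\int x^4\,d\nu_c=\frac{2(1+c)^4}{1-c}.
\end{equation}
For large real $u$, if $y$ is the solution of $\Phi_c(y)=u^2$ near $1/2$, then
\begin{equation}\label{eq:cauchy}
\int\frac{\nu_c(dx)}{u-x}=\frac{y\,(2+c-2(1+c)y)}{u\,(1-y)} .
\end{equation}
\end{theorem}

\begin{remark}
Every semicircle law has kurtosis $2$, whereas $\nu_c$ has kurtosis $2/(1-c)$. Hence Proposition~\ref{prop:small} cannot be extended to $r\le\varepsilon n$ for any $\varepsilon>0$, even after a change of scale. Since $\Phi_c(y)=4(1+c)^2y/D_c(y)$, we also have $E_c\sim4\sqrt2/(1-c)$ as $c\uparrow1$.
\end{remark}

\subsection{At and above the threshold}
\begin{theorem}[Phase transition]\label{thm:super}
Assume \eqref{eq:A}.
\begin{enumerate}
\item[(i)] If $c=1$, then $\lambda_1(H_n)\convp\infty$, $\lambda_n(H_n)\convp-\infty$ and $\|H_n\|_{\op}/\sqrt n\convp0$.
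\item[(ii)] If $c>1$, then $\lambda_1(H_n)\asymp_{\bbP}\sqrt n$ and $-\lambda_n(H_n)\asymp_{\bbP}\sqrt n$.
\end{enumerate}
\end{theorem}

\begin{remark}
For every $c$ we have $\bbE\|H_n\|_{\Fr}^2\sim(1+c)^2n$ by Lemma~\ref{lem:cov}. So the bulk stays tight, and the eigenvalues in (ii) are true outliers. The transition can be stated without any normalisation: the stable rank $\|M_n\|_{\Fr}^2/\|M_n\|_{\op}^2$ is of order $n$ for $c<1$, and is $O_{\bbP}(1)$ for $c>1$.
\end{remark}

\begin{remark}
In the proportional regime, $\sqrt n$ is also the order of the outliers of a pure contraction \cite{MT}. Above the threshold, nearly orthogonal directions therefore produce outliers of the same order as identical ones. The mechanism is that the symmetrised product of $w_1,\dots,w_k$, viewed as a state of $k$ bosons, is a Bose--Einstein condensate in the sense of \cite{PO} precisely when $c>1$; see Remark~\ref{rem:bec}.
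\end{remark}

\subsection{The normalising permanent}
Let $A(i|j)$ be the matrix $A$ with row $i$ and column $j$ deleted.

\begin{theorem}[Permanents of random Gram matrices]\label{thm:per}
Assume \eqref{eq:A}. Then $\bbE\per A=(n)_k/n^k$, and the following hold.
\begin{enumerate}
\item[(i)] If $c<1$ and $v_c:=-2\log(1-c)-2c$, then
\[
\log\frac{\per A}{\bbE\per A}\convd\mathcal N\Big(-\frac{v_c}2,v_c\Big)
\]
and
\[
\bigg\|\Big(\frac{\per A(i|j)}{\per A}\Big)_{i,j\le k}-\big(2(1+c)I-A\big)^{-1}\bigg\|_{\op}\convp0 .
\]
\item[(ii)] If $c>1$, there is $\delta_c>0$ such that $\bbP(\per A\le e^{-\delta_cn}\,\bbE\per A)\to1$.
\end{enumerate}
\end{theorem}

\begin{remark}
The randomness of the normalisation \eqref{eq:H} matters. If $c<1$ and $\per A$ is replaced by its mean, the bulk limit becomes a log-normal random dilation of $\nu_c$.
\end{remark}

\subsection{Universality}
\begin{theorem}[Universality]\label{thm:univ}
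Assume \eqref{eq:A}. Let $\cT$ be a symmetric tensor whose distinct entries are independent and satisfy
\[
\bbE\cT_\alpha=0,\qquad\bbE\cT_\alpha^2=\sigma_\alpha^2,\qquad\bbE|\cT_\alpha|^3\le n^{a_0}\sigma_\alpha^3
\]
for some fixed $a_0$. Define $\widetilde H_n$ by \eqref{eq:H} with $\cT$ in place of $\cG$. Then $\widetilde H_n$ and $H_n$ can be coupled, with the same directions, so that $\|\widetilde H_n-H_n\|_{\Fr}\convp0$. In particular, Theorems~\ref{thm:rep}, \ref{thm:bulk} and \ref{thm:super} hold for $\widetilde H_n$.
\end{theorem}

\section{Proofs of our main results}\label{sec:proofs}
Put $N=n+k$. Under \eqref{eq:A}, we write $w_j=g_j/|g_j|$ with independent standard Gaussian vectors $g_j$, and $W=\sum_jg_jg_j^\top$. Since $\max_j\big||g_j|^2/n-1\big|\convp0$, we have $\|W/n-S\|_{\op}\convp0$. For deterministic directions we take $g_j=w_j$.

\subsection{The correlation structure of mixed contractions}
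Let $\zeta$ be a standard complex Gaussian vector in $\bbC^n$, and give polynomials the inner product $(p_1,p_2)=\bbE_\zeta\,p_1(\zeta)\overline{p_2(\zeta)}$. The monomials $e_\alpha=\zeta^\alpha/\sqrt{\alpha!}$ are orthonormal, and multiplication by $\zeta_a$ is adjoint to $\partial_a$. Let $P(\zeta)=\prod_jg_j^\top\zeta$. Wick's formula gives $\|P\|^2=\per A\prod_j|g_j|^2$.

Let $dz$ be the uniform probability measure on the unit sphere of $\bbC^n$. Define a Gibbs measure by
\[
h_j(z)=g_j^\top z,\qquad L=\prod_{j=1}^k|h_j|^2,\qquad\cZ=\int L\,dz,\qquad\la f\ra=\frac1\cZ\int fL\,dz .
\]
For functions of two points $z,z'$, the bracket denotes the average over two independent samples. Since $\bbE|\zeta|^{2l}=(n)_l$, polar coordinates give $\|P\|^2=(n)_k\cZ$. For $\mathbf a,\mathbf b\in\{1,\dots,n\}^m$, they also give
\[
C^{(m)}(\mathbf a;\mathbf b):=\frac{(\zeta_{a_1}\cdots\zeta_{a_m}P,\ \zeta_{b_1}\cdots\zeta_{b_m}P)}{\|P\|^2}
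=(N)_m\la z_{a_1}\cdots z_{a_m}\bar z_{b_1}\cdots\bar z_{b_m}\ra .
\]
These arrays are real, because $L(\bar z)=L(z)$. We set $C^{(0)}=1$ and
\[
C=C^{(1)},\qquad\rho=\la zz^*\ra=\frac CN,\qquad Q=\|\rho\|_{\Fr}^2=\la|z^*z'|^2\ra .
\]
The matrix $\rho$ is positive semi-definite with trace one, so $1/n\le Q\le\|\rho\|_{\op}\le\sqrt Q$.

\begin{lemma}\label{lem:cov}
Fix any directions. Then $H_n$ is a centred Gaussian matrix with
\[
n\Cov\big((H_n)_{a_1a_2},(H_n)_{b_1b_2}\big)=C^{(2)}(a_1,a_2;b_1,b_2),\qquad\bbE H_n^2=\frac{N(N+1)}n\rho .
\]
Moreover,
\begin{equation}\label{eq:gamma}
C-I=\sum_{i,j}\frac{\per A(i|j)}{\per A}\,w_iw_j^\top\succcurlyeq0,
\end{equation}
and for every real symmetric $B$,
\begin{equation}\label{eq:lower}
n\Var\Tr(H_nB)\ge2\|B\|_{\Fr}^2+4\Tr\big(B^2(C-I)\big).
\end{equation}
\end{lemma}

\begin{proof}
The coefficient of $\cG_\alpha$ in $(M_n)_{ab}$ is the coefficient of $\zeta^\alpha$ in $\zeta_a\zeta_b\prod_jw_j^\top\zeta$. Since $\sigma_\alpha^2=\alpha!/(r-1)!$, this means that
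\begin{equation}\label{eq:expand}
\sqrt n\,H_n=\sum_{|\alpha|=r}\frac{\cG_\alpha}{\sigma_\alpha}B_\alpha,\qquad(B_\alpha)_{ab}:=\frac{(\zeta_a\zeta_bP,e_\alpha)}{\|P\|}.
\end{equation}
Parseval's identity gives the covariance, and summing over $a_2=b_2$ gives $\bbE H_n^2$.

Next, $(\zeta_aP,\zeta_bP)=\delta_{ab}\|P\|^2+(\partial_bP,\partial_aP)$. So $C-I$ is the Gram matrix of the polynomials $\partial_aP/\|P\|$. The product rule and Wick's formula now give \eqref{eq:gamma}.

Finally, let $p(\zeta)=\zeta^\top B\zeta$. The product rule gives
\[
p(\partial)(pP)=2\|B\|_{\Fr}^2P+4\zeta^\top B^2\nabla P+p\cdot p(\partial)P .
\]
Pairing with $P$ yields
\[
\|pP\|^2=\Big(2\|B\|_{\Fr}^2+4\Tr\big(B^2(C-I)\big)\Big)\|P\|^2+\|p(\partial)P\|^2,
\]
a special case of the identity behind Bombieri's inequality \cite{Rez}. As $n\Var\Tr(H_nB)=\|pP\|^2/\|P\|^2$, this proves \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
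By \eqref{eq:lower}, $\sqrt nH_n$ has the law of $Z_n+Y$ for an independent centred Gaussian matrix $Y$. We have $\bbE\|Y\|_{\Fr}^2=N(N+1)-n(n+1)=o(n^2)$. The Hoffman--Wielandt inequality and Wigner's theorem finish the proof.
\end{proof}

\subsection{The Gibbs measure below the threshold}
From now on the $g_j$ are Gaussian. For unit vectors $z,z'\in\bbC^n$, set
\[
q=|z^*z'|^2+|z^\top z'|^2,\qquad\omega^2=q+|z^\top z|^2+|z'^\top z'|^2,
\]
and let $\varphi(h)=h(1-|h|^2/2)$. If $g$ is standard Gaussian in $\bbR^n$, $h=g^\top z$ and $h'=g^\top z'$, then
\begin{equation}\label{eq:kernels}
\bbE|h|^2=1,\qquad\bbE|h|^2|h'|^2=1+q,\qquad\big|\bbE\,\varphi(h)\overline{\varphi(h')}\big|\lesssim\omega^3 .
\end{equation}
To see the last bound, write $-2\varphi(h)={:}h^2\bar h{:}+(z^\top z)\bar h$, where the colons denote the Wick product. The two terms lie in different Wiener chaoses, and the covariance of two cubic Wick products is a cubic form in the cross-covariances.

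The next two lemmas are proved in Appendix~\ref{sec:app}.

\begin{lemma}\label{lem:overlap}
If $0\le l\le k\le3n/2$, then
\begin{equation}\label{eq:terms}
\binom kl\iint q^l\,dz\,dz'\le(l+1)\Big(\frac kn\Big)^le^{-l(l-1)/(6n)}.
\end{equation}
For fixed $c_1<1$ and $s\ge0$, uniformly in $k\le c_1n$,
\begin{equation}\label{eq:overlap}
\iint(1+q)^k\omega^s\,dz\,dz'\lesssim n^{-s/2}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:quad}
Let $B$ be a real positive semi-definite matrix with trace one, and let $X=g^\top Bg$. Then $\bbE X=1$, $\Var X=2\|B\|_{\Fr}^2$, and, with absolute constants,
\[
\bbE X^{-1/3}\lesssim1,\qquad\bbE\log^2X\lesssim\|B\|_{\Fr}^2,\qquad-\bbE\log X\asymp\|B\|_{\Fr}^2 .
\]
\end{lemma}

We now derive an exact recursion for the arrays $C^{(m)}$. For $m\ge1$, put
\[
K_m=I-\frac{W}{2(N+m-1)},\qquad K=K_1,\qquad f(z)=z^{\otimes(m-1)}\otimes\bar z^{\otimes m}.
\]
Let $\mathbf g$ be the $n\times k$ matrix with columns $g_j$. Let $T_m$ be the $k\times n^{2m-1}$ matrix with rows
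\[
t_j=\int\varphi(h_j)\,f\prod_{l\ne j}|h_l|^2\,dz .
\]
Write $\mathbf a^-=(a_2,\dots,a_m)$, and let $\mathbf b^i$ be $\mathbf b$ with its $i$-th entry deleted.

\begin{lemma}\label{lem:rec}
Whenever $K_m$ is invertible,
\begin{equation}\label{eq:rec}
C^{(m)}(\mathbf a;\mathbf b)=\sum_{i=1}^mK_m^{-1}(a_1,b_i)\,C^{(m-1)}(\mathbf a^-;\mathbf b^i)
+\frac{(N)_{m-1}}{\cZ}\big(K_m^{-1}\mathbf g\,T_m\big)(a_1;\mathbf a^-,\mathbf b).
\end{equation}
\end{lemma}

\begin{proof}
Let $f_0$ be the coordinate $(\mathbf a^-,\mathbf b)$ of $f$. Apply the integration by parts formula $\bbE_\zeta[\zeta_{a_1}F]=\bbE_\zeta[\partial F/\partial\bar\zeta_{a_1}]$ to $F=f_0|P|^2$, and pass to polar coordinates. This gives
\[
C^{(m)}(\mathbf a;\mathbf b)=\sum_i\delta_{a_1b_i}C^{(m-1)}(\mathbf a^-;\mathbf b^i)
+\frac{(N)_{m-1}}\cZ\sum_j(g_j)_{a_1}\int h_jf_0\prod_{l\ne j}|h_l|^2\,dz .
\]
Substitute $h_j=\frac12h_j|h_j|^2+\varphi(h_j)$. The first summand contributes
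\[
\frac{(N)_{m-1}}2\la(Wz)_{a_1}f_0\ra=\frac1{2(N+m-1)}\sum_aW_{a_1a}\,C^{(m)}(a,\mathbf a^-;\mathbf b).
\]
Move this term to the left and apply $K_m^{-1}$ in the first index.
\end{proof}

If the last term of \eqref{eq:rec} is dropped and $K_m$ is replaced by $K$, the solution is the Gaussian moment array
\[
\widehat C^{(m)}(\mathbf a;\mathbf b):=\per\big(K^{-1}(a_i,b_j)\big)_{i,j\le m}.
\]
For $\kappa>0$, let $\Omega_\kappa=\{K\succcurlyeq\kappa I\}$. On this event,
\begin{equation}\label{eq:Omega}
\|K_m^{-1}\|_{\op}\le\kappa^{-1},\qquad\|K_m^{-1}-K^{-1}\|_{\op}\lesssim n^{-1},\qquad\|\mathbf g\|_{\op}^2\le2N .
\end{equation}

\begin{proposition}\label{prop:frob}
Fix $c_1<1$, $\kappa>0$ and $m\ge1$. Uniformly in $k\le c_1n$,
\[
\bbE\big[\cZ^2\|C^{(m)}-\widehat C^{(m)}\|_{\Fr}^2\ind_{\Omega_\kappa}\big]\lesssim n^{m-1}.
\]
\end{proposition}

\begin{proof}
We have $|f(z)^*f(z')|\le\omega^{2m-1}$. By independence, \eqref{eq:kernels} and \eqref{eq:overlap},
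\begin{equation}\label{eq:tj}
\bbE\cZ^2\lesssim1,\qquad\bbE|t_j|^2\lesssim\iint(1+q)^k\omega^{2m+2}\lesssim n^{-m-1}.
\end{equation}
Denote the expectation in the statement by $\epsilon_m$, with $\epsilon_0=0$. Subtract the recursion for $\widehat C^{(m)}$ from \eqref{eq:rec}. Three errors arise: one from $C^{(m-1)}-\widehat C^{(m-1)}$, one from $K_m^{-1}-K^{-1}$, and one from $T_m$. By \eqref{eq:Omega}, \eqref{eq:tj} and $\|\widehat C^{(m-1)}\|_{\Fr}^2\lesssim n^{m-1}$, they give, in this order,
\[
\epsilon_m\lesssim n\,\epsilon_{m-1}+n^{-1}n^{m-1}+n^{2m-2}\cdot n\cdot k\,n^{-m-1}.
\]
The claim follows by induction.
\end{proof}

For $m=2$ this bound is of borderline size for the edge of the spectrum: it would allow an outlier if the error were concentrated in one direction. The next proposition excludes this. It gains a power of $n$ over the bound $\bbE\|T_m\|_{\Fr}^2\lesssim n^{-m}$ implied by \eqref{eq:tj}.

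\begin{proposition}\label{prop:op}
If $k/n\to c\in(0,1)$, then $\bbE\big[\|T_m\|_{\op}^2\ind_{\Omega_\kappa}\big]\lesssim n^{-m-1/4}$ for fixed $\kappa$ and $m$.
\end{proposition}

\begin{proof}
Let $\ell=\lceil\sqrt n\rceil$, and fix $J\subset\{1,\dots,k\}$ of size $\ell$. In this proof, a prime on $L,\cZ,N,K,C$ or $\Omega$ refers to the system with the vectors $(g_j)_{j\in J}$ removed. For large $n$ we have $\Omega_\kappa\subset\Omega':=\Omega'_{\kappa/2}$. Put
\[
\tau_j=n^{(m+1)/2}t_j,\qquad\tau(g)=n^{(m+1)/2}\int\varphi(g^\top z)f(z)L'(z)\,dz .
\]

\emph{Step 1: the rows in $J$ are almost conditionally independent.} For $j\in J$, the integrand of $\tau_j-\tau(g_j)$ contains the factor $\prod_{l\in J\setminus\{j\}}|h_l|^2-1$. The covariance of this factor at $z,z'$ is $(1+q)^{\ell-1}-1\le\ell\omega^2(1+q)^{\ell-1}$. Hence
\begin{equation}\label{eq:step1}
\bbE|\tau_j-\tau(g_j)|^2\lesssim n^{m+1}\ell\iint(1+q)^k\omega^{2m+4}\lesssim\frac\ell n .
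\end{equation}

\emph{Step 2: their conditional second moment matrix is spread out.} Let $\Gamma=\bbE_g\,\tau(g)\tau(g)^*$. As in \eqref{eq:tj}, $\bbE\Tr\Gamma\lesssim1$. Regard $\varphi_z:g\mapsto\varphi(g^\top z)$ as a vector in Gaussian $L^2$, and set
\[
\Gamma_1=\int\varphi_z\varphi_z^*\,L'\,dz,\qquad\Gamma_2=\int ff^*L'\,dz .
\]
The norm $\|\Gamma\|_{\op}$ is the supremum of $|\bbE_g[\overline{\Psi(g)}\,v^*\tau(g)]|^2$ over unit vectors $v$ and unit $\Psi\in L^2$. The Cauchy--Schwarz inequality for the measure $L'dz$ therefore gives
\[
\|\Gamma\|_{\op}\le n^{m+1}\|\Gamma_1\|_{\op}\|\Gamma_2\|_{\op}.
\]
Bounding $\|\Gamma_1\|_{\op}$ by the Hilbert--Schmidt norm, we get
\[
\bbE\|\Gamma_1\|_{\op}^2\lesssim\iint(1+q)^k\omega^6\lesssim n^{-3}.
\]

The matrix $\Gamma_2$ is a rearrangement of the array $\cZ'C'^{(2m-1)}/(N')_{2m-1}$, with $2m-1$ row indices and $2m-1$ column indices. Rearrange $\widehat C'^{(2m-1)}$ in the same way. Each of its terms is a tensor product of $2m-1$ copies of $K'^{-1}$. On $\Omega'$, a copy joining a row index to a column index contributes a factor $O(1)$ to the operator norm, and any other copy contributes $O(\sqrt n)$. Since $2m-1$ is odd, at least one copy is of the first kind. So the rearranged $\widehat C'^{(2m-1)}$ has operator norm $O(n^{m-1})$. Proposition~\ref{prop:frob} at order $2m-1$ bounds the remainder at the same order. Thus
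\[
\bbE\big[\|\Gamma_2\|_{\op}^2\ind_{\Omega'}\big]\lesssim n^{2(m-1)-2(2m-1)}=n^{-2m}.
\]
It follows that $\bbE[\|\Gamma\|_{\op}\ind_{\Omega'}]\lesssim n^{-1/2}$. Since $\|\Gamma\|_{\Fr}^2\le\|\Gamma\|_{\op}\Tr\Gamma$, we conclude that
\begin{equation}\label{eq:step2}
\bbE\big[\|\Gamma\|_{\Fr}\ind_{\Omega'}\big]\lesssim n^{-1/4}.
\end{equation}

\emph{Step 3: summing over blocks.} Given the vectors outside $J$, the $\tau(g_j)$, $j\in J$, are i.i.d.\ cubic Gaussian polynomials. Let $\bbE_J$ be the expectation over $(g_j)_{j\in J}$. By hypercontractivity,
\[
\bbE_J\Big\|\sum_{j\in J}\tau(g_j)\tau(g_j)^*\Big\|_{\Fr}^2\lesssim\ell(\Tr\Gamma)^2+\ell^2\|\Gamma\|_{\Fr}^2 .
\]
Take square roots and use \eqref{eq:step1} and \eqref{eq:step2}:
\[
\bbE\Big[\Big\|\sum_{j\in J}\tau_j\tau_j^*\Big\|_{\op}\ind_{\Omega_\kappa}\Big]\lesssim\sqrt\ell+\ell n^{-1/4}+\frac{\ell^2}n\lesssim\ell n^{-1/4}.
\]
Cover $\{1,\dots,k\}$ by $\lceil k/\ell\rceil$ such blocks. As $n^{m+1}\|T_m\|_{\op}^2=\|\sum_{j\le k}\tau_j\tau_j^*\|_{\op}$, we obtain $n^{m+1}\bbE[\|T_m\|_{\op}^2\ind_{\Omega_\kappa}]\lesssim n^{3/4}$.
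\end{proof}

To use these estimates we need to know that $\cZ$ is not small. Let $\cZ_j,\rho_j,Q_j$ and $K^{[j]}$ refer to the system formed by $g_1,\dots,g_j$. Then $\cZ_0=1$ and
\begin{equation}\label{eq:ratio}
\cZ_{j+1}/\cZ_j=g_{j+1}^\top\rho_j\,g_{j+1}.
\end{equation}
Suppose $k/n\to c<1$, and fix $\kappa=(1-\sqrt c)^2/8$. Note that $2(n+j)-(\sqrt n+\sqrt j)^2=(\sqrt n-\sqrt j)^2$. By \eqref{eq:DS} with $t=n^{1/4}$ and a union bound, the event
\[
\Omega_*=\{K^{[j]}\succcurlyeq\kappa I\text{ for all }j\le k\}
\]
has probability tending to one. Also, \eqref{eq:D} gives $s_c(2(1+c))=1/2$, and $\Lambda_c'(1/2)=-4(1-c)$. Hence
\begin{equation}\label{eq:pi}
\int x\,d\pi_c=1+c,\qquad\int x^2\,d\pi_c=\frac{(1+c)^2}{1-c}.
\end{equation}

\begin{proposition}\label{prop:Z}
If $k/n\to c\in(0,1)$, then
\[
\log\cZ=O_{\bbP}(1),\qquad\max_{j<k}Q_j\convp0,\qquad\sum_{j<k}Q_j\convp-\log(1-c).
\]
\end{proposition}

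\begin{proof}
On $\Omega_*$, put $\hat\rho_j=(K^{[j]})^{-1}/(n+j)$, so that $\|\hat\rho_j\|_{\Fr}^2\le1/(\kappa^2n)$. Let $j_*$ be the first $j$ with $\cZ_j<n^{-1/4}$, or $k$ if there is none. Proposition~\ref{prop:frob} with $m=1$ gives
\begin{equation}\label{eq:boot}
\bbE\Big[\ind_{\Omega_*}\sum_{j<j_*}\|\rho_j-\hat\rho_j\|_{\Fr}^2\Big]
\le n^{1/2}\sum_{j<k}\bbE\big[\ind_{\Omega_*}\cZ_j^2\|\rho_j-\hat\rho_j\|_{\Fr}^2\big]\lesssim n^{-1/2}.
\end{equation}
So $\sum_{j<j_*}Q_j\le3/\kappa^2$ with probability tending to one.

Let $j_{**}$ be the minimum of $j_*$ and the first $j$ with $Q_0+\dots+Q_j>3/\kappa^2$. This is a stopping time, and $\bbP(j_{**}=j_*)\to1$. By \eqref{eq:ratio} and Lemma~\ref{lem:quad}, the increment $\log\cZ_{j+1}-\log\cZ_j$ has conditional mean and conditional variance $O(Q_j)$. Thus $\log\cZ_{j_{**}}$ is bounded in $L^2$, and $\log\cZ_{j_*}=O_{\bbP}(1)$. By the definition of $j_*$, this forces $\bbP(j_*=k)\to1$, which proves the first claim.

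Now \eqref{eq:boot} gives $\sum_{j<k}\|\rho_j-\hat\rho_j\|_{\Fr}^2\convp0$, and the second claim follows. If $j/n\to t\in(0,c)$, then $n\|\hat\rho_j\|_{\Fr}^2\convp1/(1-t)$ by \eqref{eq:pi}. These variables are bounded on $\Omega_*$, so dominated convergence gives the third claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rep}}
For an array $\Delta(a_1,a_2;b_1,b_2)$, let $\|\Delta\|_\flat$ be its operator norm as an $n\times n^3$ matrix with row index $a_1$. The following lemma is proved in Appendix~\ref{sec:app}.

\begin{lemma}\label{lem:couple}
Let $Y,Y_0$ be centred Gaussian symmetric $n\times n$ matrices whose covariance arrays differ by $\Delta$. They can be coupled so that
\[
\bbE\|Y-Y_0\|_{\op}\lesssim\big(n\|\Delta\|_\flat\|\Delta\|_{\Fr}\big)^{1/4}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
Condition on the $g_j$ and work on $\Omega_*$. The covariance arrays of $\sqrt nH_n$ and $K^{-1/2}Z_nK^{-1/2}$ are $C^{(2)}$ and $\widehat C^{(2)}$. Let $\Delta$ be their difference. By Propositions~\ref{prop:frob} and \ref{prop:Z},
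\[
\|C-K^{-1}\|_{\Fr}=O_{\bbP}(1),\qquad\|\Delta\|_{\Fr}=O_{\bbP}(n^{1/2}).
\]
An array of the form $B(a_1,b_1)B'(a_2,b_2)$ or $B(a_1,b_2)B'(a_2,b_1)$ has $\flat$-norm $\|B\|_{\op}\|B'\|_{\Fr}$. So \eqref{eq:rec}, \eqref{eq:Omega} and Proposition~\ref{prop:op} give
\[
\|\Delta\|_\flat\lesssim\|C-K^{-1}\|_{\Fr}+n^{-1/2}+\cZ^{-1}n^{3/2}\|T_2\|_{\op}=O_{\bbP}(n^{3/8}).
\]
Lemma~\ref{lem:couple} provides a conditional coupling in which
\[
\|\sqrt nH_n-K^{-1/2}Z_nK^{-1/2}\|_{\op}=O_{\bbP}(n^{15/32}).
\]
Off $\Omega_*$, take $Z_n$ to be an independent GOE matrix. The conditional law of $Z_n$ is then always GOE, so $Z_n$ is independent of the directions. Finally, $\|K^{-1/2}-R_n^{1/2}\|_{\op}\convp0$ and $\|Z_n\|_{\op}=O_{\bbP}(\sqrt n)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bulk}}
\begin{proof}
By Theorem~\ref{thm:rep} and Weyl's inequality, it suffices to consider $H^0=n^{-1/2}R_n^{1/2}Z_nR_n^{1/2}$. Asymptotic freeness \cite[Section~5.4]{AGZ} gives $\mu_{H^0}\to\nu_c$, and $\nu_c$ is symmetric because $Z_n$ is symmetric in law. Let $\phi$ be the trace of the free model. Summing over non-crossing pairings, the second and fourth moments of $\nu_c$ are $\phi(\mathsf t)^2$ and $2\phi(\mathsf t)^2\phi(\mathsf t^2)$. Together with \eqref{eq:pi}, this proves \eqref{eq:moments}.

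For $u>0$, put $\theta=u/(2(1+c))$. The matrix $H^0-uI$ is congruent to $n^{-1/2}Z_n+\theta S-uI$, so the two have the same number of positive eigenvalues. By \cite{Bia97}, if $\mu$ is compactly supported, the right edge of $\mu\boxplus\nu_{\mathsf{sc}}$ is the infimum of $x+\int(x-t)^{-1}\mu(dt)$ over $x$ to the right of the support of $\mu$. The limiting spectral law of $n^{-1/2}Z_n+\theta S$ therefore has right edge
\[
e(\theta)=\inf_{0<y<1/(1+\sqrt c)}\Big(\theta\Lambda_c(y)+\frac y\theta\Big).
\]
The largest eigenvalue has the same limit. Indeed, given $S$, the Sudakov--Fernique inequality \cite{Cha} shows that for $x>\theta\lambda_1(S)$,
\[
\bbE\lambda_1(n^{-1/2}Z_n+\theta S)\le\bbE\max_{|v|=1}\Big(\frac{2g^\top v}{\sqrt n}+\theta v^\top Sv\Big)\le x+\frac1n\Tr(xI-\theta S)^{-1},
\]
and $\lambda_1$ concentrates around its conditional mean.

Now $e(\theta)-u=\theta\inf_y\big(y/\theta^2-D_c(y)\big)$. In the range of $y$ under consideration, $D_c(y)>0$ exactly when $y>1/2$, and $\Phi_c(y)=4(1+c)^2y/D_c(y)$. Hence $e(\theta)<u$ if $u>E_c$, and $e(\theta)>u$ if $u<E_c$. With probability tending to one, $H^0$ has no eigenvalue above $u$ in the first case, and a positive fraction of its eigenvalues above $u$ in the second. This proves the statements about $E_c$. The left edge follows by symmetry.

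For large $u$, subordination \cite{Bia98} says that the conditional expectation of $(u\mathsf t^{-1}-\mathsf s)^{-1}$ given $\mathsf t$ is $(u\mathsf t^{-1}-\xi)^{-1}$, where $\xi=\phi\big((u\mathsf t^{-1}-\xi)^{-1}\big)=O(1/u)$. Thus
\[
u\int\frac{\nu_c(dx)}{u-x}=\phi\big(u\mathsf t^{-1}(u\mathsf t^{-1}-\mathsf s)^{-1}\big)=1+\xi^2 .
\]
With $y=\theta\xi$, the equation for $\xi$ reads $y=s_c\big(2(1+c)-y/\theta^2\big)$. So $y\to1/2$ as $u\to\infty$, and $y/\theta^2=D_c(y)$. This means that $u^2=\Phi_c(y)$ and $\xi^2=yD_c(y)$, which gives \eqref{eq:cauchy}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:super}}
The theorem will follow from the behaviour of the mean squared overlap $Q$.

\begin{proposition}\label{prop:Q}
Let $k/n\to c$. If $c=1$, then $Q\convp0$ and $nQ\convp\infty$. If $1<c<\infty$, then $Q\asymp_{\bbP}1$.
\end{proposition}

\begin{remark}\label{rem:bec}
The matrix $C-I$ in \eqref{eq:gamma} has trace $k$ and is the one-particle density matrix of the bosonic state $P/\|P\|$. Since $Q\le\|\rho\|_{\op}\le\sqrt Q$, Propositions~\ref{prop:Z} and \ref{prop:Q} show that its top eigenvalue is of order $k$ if and only if $c>1$.
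\end{remark}

The second moment estimates are not available when $c>1$. Instead, we show that a small overlap would force a Gibbs sample to satisfy a resolvent identity with the wrong sign.

In this subsection, a prime on $W,\rho,Q$ or $\la\cdot\ra$ refers to the system without $g:=g_k$. Write $h=h_k$ and $X=g^\top\rho'g$, so that $\la\psi\ra=\la\psi|h|^2\ra'/X$.

Let $\psi$ be a real polynomial of degree at most two in $g$, with coefficients depending on $z,g_1,\dots,g_{k-1}$, such that $\bbE_g\psi^2\lesssim1$ uniformly. Jensen's and H\"older's inequalities, hypercontractivity and Lemma~\ref{lem:quad} give
\begin{equation}\label{eq:cav1}
\bbE_g\la\psi\ra^4\le\big(\bbE_g\la\psi^{16}|h|^2\ra'\big)^{1/4}\big(\bbE_gX^{-1/3}\big)^{3/4}\lesssim1 .
\end{equation}
Since $\la\psi\ra-\la\psi|h|^2\ra'=(1-X)\la\psi\ra$ and $\bbE_g(1-X)^2=2Q'$, it follows that
\begin{equation}\label{eq:cav2}
\bbE_g\la\psi\ra=\big\la\bbE_g[\psi|h|^2]\big\ra'+O\big(\sqrt{Q'}\big).
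\end{equation}
We also have
\begin{equation}\label{eq:cav3}
\bbE\log^2(Q/Q')\lesssim1 .
\end{equation}
Indeed, $Q/Q'=U/X^2$, where $U$ is the average of $|h(z)|^2|h(z')|^2$ under a probability measure that does not depend on $g$. Here $\bbE_gU\le3$. Moreover, $|h(z)|^2=g^\top\Re(zz^*)g$, so Lemma~\ref{lem:quad} and the Jensen and Cauchy--Schwarz inequalities give $\bbE_gU^{-1/6}\lesssim1$. Hence $\log U$, like $\log X$, is bounded in $L^2$.

\begin{lemma}\label{lem:cavity}
Let $k/n\to c\in[1,\infty)$. Fix $b>0$ with $b\le1/(1+c)$ and $b<1/(1+\sqrt c)$. Put
\[
\lambda=\Lambda_c(b),\qquad\eta=\lambda-\frac{2c}{1-b}=\frac{1-(1+c)b}{b(1-b)}\ge0 .
\]
Fix $\lambda_0\in((1+\sqrt c)^2,\lambda)$. Let $G'=(\lambda I-W'/n)^{-1}$ if $\|W'/n\|_{\op}\le\lambda_0$, and $G'=0$ otherwise. Then for any measurable functions $\chi=\chi_n$ with values in $[0,1]$,
\[
\begin{split}
\bbE\chi(Q)\le{}&2\eta\,\bbE\big[\chi(Q')\|G'\|_{\Fr}\sqrt{Q'}\big]\\
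&+O\Big(\bbE\big[\chi(Q')\sqrt{Q'}\big]+\|\chi(Q)-\chi(Q')\|_{L^2}\Big)+o(1).
\end{split}
\]
The implied constant depends only on $b$, $c$ and $\lambda_0$.
\end{lemma}

\begin{proof}
The real matrix $\Re(zz^*)$ is positive semi-definite, with trace one and rank at most two. Choose measurably a unit eigenvector $y=y(z)$ with eigenvalue $a=a(z)\ge1/2$.

The event $\Omega=\{\|W/n\|_{\op}\le\lambda_0\}$ has probability tending to one. On it, put $G=(\lambda I-W/n)^{-1}$. Then
\begin{equation}\label{eq:one}
1=\lambda\,y^\top Gy-\frac1n\sum_j(y^\top g_j)(g_j^\top Gy).
\end{equation}
The Sherman--Morrison formula gives
\[
g^\top G=\vartheta\,g^\top G',\qquad y^\top Gy=y^\top G'y+\frac\vartheta n(g^\top G'y)^2,
\]
where $\vartheta=(1-g^\top G'g/n)^{-1}=1+g^\top Gg/n$. The variable $\vartheta$ is bounded on $\Omega$, and $\vartheta\convp1/(1-b)$ because $s_c(\lambda)=b$.

Take the Gibbs average of \eqref{eq:one}, multiply by $\chi(Q)\ind_\Omega$, and take expectations. By exchangeability, each term of the sum may be replaced by the term $j=k$. Using \eqref{eq:cav1} to control the errors and to remove $\ind_\Omega$, we obtain
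\[
\bbE\chi(Q)=\bbE\big[\chi(Q)\la\psi\ra\big]+o(1),\qquad
\psi=\lambda\,y^\top G'y-\frac c{1-b}(y^\top g)(g^\top G'y).
\]
By \eqref{eq:cav1}, replacing $\chi(Q)$ by $\chi(Q')$ on the right costs $O(\|\chi(Q)-\chi(Q')\|_{L^2})$. We can then integrate over $g$ using \eqref{eq:cav2}. Since $\bbE_g[gg^\top|h|^2]=I+2\Re(zz^*)$,
\[
\bbE_g[\psi|h|^2]=\Big(\lambda-\frac{(1+2a)c}{1-b}\Big)y^\top G'y\le\eta\,y^\top G'y .
\]
Finally, $yy^\top\preccurlyeq2\Re(zz^*)$, so $\la y^\top G'y\ra'\le2\Tr(G'\rho')\le2\|G'\|_{\Fr}\sqrt{Q'}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:Q}]
\emph{The case $c>1$.} The choice $b=1/(1+c)$ is allowed, and it gives $\eta=0$. For $\delta\in(0,1)$, let $\chi(t)$ equal one for $t\le\delta$, vanish for $t\ge\sqrt\delta$, and be linear in $\log t$ in between. Lemma~\ref{lem:cavity} and \eqref{eq:cav3} yield
\[
\limsup_{n\to\infty}\bbP(Q\le\delta)\lesssim\delta^{1/4}+\frac1{\log(1/\delta)},
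\]
with a constant independent of $\delta$. As $Q\le1$, this proves the claim.

\emph{The case $c=1$.} For $\varepsilon\in(0,1)$, Proposition~\ref{prop:Z} gives $\log\cZ_{\lfloor(1-\varepsilon)n\rfloor}=O_{\bbP}(1)$. The remaining $(\varepsilon+o(1))n$ increments of $\log\cZ_j$ are uniformly bounded in $L^1$, by Lemma~\ref{lem:quad}. Hence $n^{-1}\log\cZ\convp0$. For $\delta\in(0,1)$,
\[
\bbE\big[\cZ^2\la\ind_{q>\delta}\ra\big]=\sum_{l=0}^k\binom kl\iint q^l\,\ind_{q>\delta}.
\]
This is exponentially small in $n$. For the terms with $l\le\varepsilon n$, where $\varepsilon$ is small in terms of $\delta$, use $q\le2$ and $\iint\ind_{q>\delta}\le2(1-\delta/2)^{n-1}$. For the other terms, use \eqref{eq:terms}. Thus $n\la\ind_{q>\delta}\ra\convp0$ for every $\delta$, and in particular $Q\convp0$.

The same holds for the primed system, so $X\convp1$. Since $X\rho-\rho'=\la zz^*(|h|^2-1)\ra'$ and $Q'\ge1/n$,
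\[
\frac{\bbE_g\|X\rho-\rho'\|_{\Fr}^2}{Q'}=\frac{\la|z^*z'|^2q\ra'}{Q'}\le\delta+2n\la\ind_{q>\delta}\ra'.
\]
Therefore $Q/Q'\convp1$.

Now fix $u>0$ and $b<1/2$, and take $\chi(t)=\min\{1,(2-nt/u)_+\}$. Both terms inside the $O(\cdot)$ in Lemma~\ref{lem:cavity} tend to zero. Also, $\|G'\|_{\Fr}^2/n$ is bounded and converges in probability to $-1/\Lambda_1'(b)=b^2(1-b)^2/(1-2b)$. Hence
\[
\limsup_{n\to\infty}\bbP(nQ\le u)\le2\sqrt{2u(1-2b)} .
\]
Letting $b\uparrow1/2$ completes the proof.
\end{proof}

We shall use the following bound for a centred Gaussian symmetric matrix $Y=\sum_i\xi_iB_i$, where the $\xi_i$ are independent standard Gaussians:
\begin{equation}\label{eq:four}
\bbE\Tr Y^4\le3\Tr\big((\bbE Y^2)^2\big).
\end{equation}
It follows from Wick's formula and $\Tr(B_iB_jB_iB_j)\le\Tr(B_i^2B_j^2)$.

\begin{proof}[Proof of Theorem~\ref{thm:super}]
Condition on the directions. By Lemma~\ref{lem:cov} and \eqref{eq:four}, $\bbE\|H_n\|_{\op}^4\lesssim n^2Q$. Together with Proposition~\ref{prop:Q}, this proves the upper bounds in both parts.

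Let $\gamma$ be the top eigenvalue of $C-I$, with real unit eigenvector $v$. Then $\gamma\ge NQ-1$. So $\gamma\convp\infty$ if $c=1$, and $\gamma\asymp_{\bbP}n$ if $c>1$. By \eqref{eq:lower}, $n\Var\Tr(H_nB)\ge4\gamma|Bv|^2$. We may therefore realise
\[
H_n=Y+\sqrt{\gamma/n}\,(vV^\top+Vv^\top),
\]
where $V$ is a standard Gaussian vector and $Y$ is an independent centred Gaussian matrix with $\bbE\|Y\|_{\Fr}^2\le\bbE\|H_n\|_{\Fr}^2\lesssim n$.

Let $x$ be the unit vector along the projection of $V$ onto $v^\perp$. It is uniform on the unit sphere of $v^\perp$ and independent of $Y$, so $\bbE|Yx|^2\lesssim1$. Also $\bbE|H_nv|^2\lesssim1+\gamma$ by Lemma~\ref{lem:cov}. Consequently,
\[
v^\top H_nv=O_{\bbP}(\sqrt\gamma),\qquad x^\top H_nx=O_{\bbP}(1),\qquad v^\top H_nx=(1+o_{\bbP}(1))\sqrt\gamma .
\]
The compression of $H_n$ to the span of $v$ and $x$ thus has determinant $-(1+o_{\bbP}(1))\gamma$ and norm $O_{\bbP}(\sqrt\gamma)$. Its two eigenvalues have opposite signs and moduli $\asymp_{\bbP}\sqrt\gamma$. Interlacing gives the lower bounds.
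\end{proof}

\subsection{Proof of Theorem~\ref{thm:per}}
\begin{proof}
The two formulas for $\|P\|^2$, together with \eqref{eq:ratio}, give
\begin{equation}\label{eq:product}
\frac{n^k\per A}{(n)_k}=\cZ\prod_{j=1}^k\frac n{|g_j|^2}=\prod_{j<k}(1+\xi_j),\qquad\xi_j:=n\,w_{j+1}^\top\rho_jw_{j+1}-1 .
\end{equation}
The $\xi_j$ are martingale differences, which gives the value of $\bbE\per A$.

(i) Given $g_1,\dots,g_j$, the variable $\xi_j$ has variance $\frac{2n}{n+2}(Q_j-\frac1n)$. Its conditional fourth moment is $O(Q_j^2)$. This is because $|g_{j+1}|$ is independent of $\xi_j$, and $|g_{j+1}|^2\xi_j/n$ is a centred Gaussian quadratic form with variance at most $2Q_j$.

By Proposition~\ref{prop:Z}, the sum of the conditional variances tends to $v_c$ in probability, and the sum of the conditional fourth moments tends to zero. The martingale central limit theorem and the accompanying convergence of the quadratic variation \cite[Chapters~2--3]{HH} give
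\[
\sum_j\xi_j\convd\mathcal N(0,v_c),\qquad\sum_j\xi_j^2\convp v_c,\qquad\max_j|\xi_j|\convp0 .
\]
Expanding $\log(1+\xi_j)$ to second order proves the first assertion.

Next, \eqref{eq:rec} with $m=1$ and Propositions~\ref{prop:op} and \ref{prop:Z} give $\|C-K^{-1}\|_{\op}=O_{\bbP}(n^{-1/8})$. Hence $\|C-R_n\|_{\op}\convp0$. Let $\mathbf w$ be the $n\times k$ matrix with columns $w_j$, and let $B$ be the difference of matrices appearing in the second assertion. We have $R_n-I=\mathbf w(2(1+c)I-A)^{-1}\mathbf w^\top$, so \eqref{eq:gamma} gives $C-R_n=\mathbf wB\mathbf w^\top$. The smallest singular value of $\mathbf w$ tends to $1-\sqrt c>0$. Therefore $\|B\|_{\op}\convp0$.

(ii) By \eqref{eq:ratio} and Lemma~\ref{lem:quad}, $-\bbE\log\cZ\gtrsim\sum_{j<k}\bbE Q_j$. Proposition~\ref{prop:Q} shows that $\liminf_n\bbE Q_{\lfloor tn\rfloor}>0$ for every $t\in(1,c)$. Fatou's lemma then gives $\limsup_nn^{-1}\bbE\log\cZ<0$. Deleting one vector changes $\log\cZ$ by a variable that is bounded in $L^2$, so $\Var\log\cZ\lesssim n$ by the Efron--Stein inequality. Finally, $\sum_j\log(n/|g_j|^2)=O_{\bbP}(1)$, and \eqref{eq:product} completes the proof.
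\end{proof}

\subsection{Proof of Theorem~\ref{thm:univ}}
\begin{proof}
Write $P=\sum_\beta P_\beta e_\beta$ and $\epsilon_n=\max_\beta|P_\beta|/\|P\|$. We first show that
\begin{equation}\label{eq:flat}
n^s\epsilon_n\convp0\quad\text{for every fixed }s .
\end{equation}
Fix an integer $\ell$. Call $\beta$ \emph{crowded} if $\max_a\beta_a>\sqrt n$. For each $a$,
\[
\sum_\beta\beta_a^\ell\frac{P_\beta^2}{\|P\|^2}\le\frac{\|\zeta_a^\ell P\|^2}{\|P\|^2}=(N)_\ell\la|z_a|^{2\ell}\ra .
\]
The averaged Gibbs measure is invariant under real rotations, so the right side has expectation $O(1)$. The sum of $P_\beta^2/\|P\|^2$ over crowded $\beta$ therefore has expectation $O(n^{1-\ell/2})$.

Let $P'$ be the product of the first $k-\ell$ factors of $P$, and let $\bbE_\ell$ be the expectation over the last $\ell$ vectors. If $\beta$ is not crowded, then
\[
\bbE_\ell P_\beta^2=\sum_{a_1,\dots,a_\ell}(P',\partial_{a_1}\cdots\partial_{a_\ell}e_\beta)^2
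=\sum_{\gamma\le\beta,\ |\gamma|=\ell}\frac{\ell!}{\gamma!}\frac{\beta!}{(\beta-\gamma)!}(P'_{\beta-\gamma})^2\le\ell!\,n^{\ell/2}\|P'\|^2 .
\]
Also, $\|P\|^2=(N-\ell)_\ell\|P'\|^2\,\cZ_k/\cZ_{k-\ell}$ and $\bbE_\ell\|P\|^2=(N-\ell)_\ell\|P'\|^2$. Hypercontractivity gives $\bbE_\ell P_\beta^4\lesssim(\bbE_\ell P_\beta^2)^2$. Hence
\[
\bbE_\ell\bigg[\Big(\frac{\cZ_k}{\cZ_{k-\ell}}\Big)^2\sum_{\beta\text{ not crowded}}\frac{P_\beta^4}{\|P\|^4}\bigg]\lesssim n^{-\ell/2}.
\]
By Lemma~\ref{lem:quad}, $\log(\cZ_k/\cZ_{k-\ell})=O_{\bbP}(1)$. Since $\ell$ is arbitrary, \eqref{eq:flat} follows.

Given the directions, $\sqrt n\widetilde H_n=\sum_\alpha(\cT_\alpha/\sigma_\alpha)B_\alpha$, as in \eqref{eq:expand}. By adjointness, $|(B_\alpha)_{ab}|\le\sqrt{\alpha_a\alpha_b}\,\epsilon_n$, so $\|B_\alpha\|_{\Fr}\le r\epsilon_n$. Moreover, $\sum_\alpha\|B_\alpha\|_{\Fr}^2=N(N+1)$. Thus
\[
m_3:=\sum_\alpha\bbE\big\|(\cT_\alpha/\sigma_\alpha)B_\alpha\big\|_{\Fr}^3\le n^{a_0}\,r\,N(N+1)\,\epsilon_n .
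\]
We apply Yurinskii's coupling \cite[Chapter~10]{Pol}. It states that a sum of independent centred vectors in $\bbR^d$, whose third absolute moments add up to $m_3$, can be coupled with a Gaussian vector of the same mean and covariance so that their distance exceeds $3$ with probability $O\big(dm_3(1+|\log(dm_3)|/d)\big)$. Here $d=n(n+1)/2$, the Gaussian vector has the conditional law of $\sqrt nH_n$, and $dm_3\convp0$ by \eqref{eq:flat}. Hence $\bbP(\|\widetilde H_n-H_n\|_{\Fr}>3/\sqrt n)\to0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ALR} M. Aizenman, J. L. Lebowitz and D. Ruelle. Some rigorous results on the Sherrington--Kirkpatrick spin glass model. \emph{Comm. Math. Phys.} 112 (1987).
\bibitem{AGZ} G. W. Anderson, A. Guionnet and O. Zeitouni. \emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.
\bibitem{AGV} B. Au and J. Garza-Vargas. Spectral asymptotics for contracted tensor ensembles. \emph{Electron. J. Probab.} 28 (2023). arXiv:2110.01652.
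\bibitem{Bia97} P. Biane. On the free convolution with a semi-circular distribution. \emph{Indiana Univ. Math. J.} 46 (1997).
\bibitem{Bia98} P. Biane. Processes with free increments. \emph{Math. Z.} 227 (1998).
\bibitem{Bon} R. Bonnin. Universality of the Wigner--Gurau limit for random tensors. arXiv:2404.14144.
\bibitem{BI} R. Bonnin and A. Imbert. Spectral aspects of random heavy-tailed tensors. arXiv:2607.24695.
\bibitem{BSXY} C. Brennecke, A. Schertzer, C. Xu and H.-T. Yau. The two point function of the SK model without external field at high temperature. arXiv:2212.14476.
\bibitem{Cha} S. Chatterjee. An error bound in the Sudakov--Fernique inequality. arXiv:math/0510424.
\bibitem{CN} F. Comets and J. Neveu. The Sherrington--Kirkpatrick model of spin glasses and stochastic calculus: the high temperature case. \emph{Comm. Math. Phys.} 166 (1995).
\bibitem{DS} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I. North-Holland, 2001.
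\bibitem{EG} A. El Alaoui and J. Gaitonde. Bounds on the covariance matrix of the Sherrington--Kirkpatrick model. arXiv:2212.02445.
\bibitem{Fyo} Y. V. Fyodorov. On permanental polynomials of certain random matrices. arXiv:math-ph/0602039.
\bibitem{GCC} J. H. de M. Goulart, R. Couillet and P. Comon. A random matrix perspective on random tensors. \emph{J. Mach. Learn. Res.} 23 (2022).
\bibitem{HH} P. Hall and C. C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem{Jan} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{MC} J. G. Martin and E. R. Canfield. The expected characteristic and permanental polynomials of the random Gram matrix. arXiv:1309.2599.
\bibitem{MT} S. S. Mukherjee and H. Talukdar. Spectra of contractions of the Gaussian Orthogonal Tensor Ensemble. arXiv:2505.10555.
\bibitem{PO} O. Penrose and L. Onsager. Bose--Einstein condensation and liquid helium. \emph{Phys. Rev.} 104 (1956).
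\bibitem{Pol} D. Pollard. \emph{A User's Guide to Measure Theoretic Probability}. Cambridge University Press, 2002.
\bibitem{Rez} B. Reznick. An inequality for products of polynomials. \emph{Proc. Amer. Math. Soc.} 117 (1993).
\bibitem{Tal} M. Talagrand. \emph{Mean Field Models for Spin Glasses}, Vol.~I. Springer, 2011.
\bibitem{Tic} M. C. Tichy. Sampling of partially distinguishable bosons and the relation to the multidimensional permanent. arXiv:1410.7687.
\end{thebibliography}

\appendix
\section{Proofs of supporting lemmas}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
Put $\mu=|z^\top z|$. Expanding in monomials gives
\[
\bbE|\zeta^\top\zeta|^{2i}=\sum_{|\gamma|=i}\Big(\frac{i!}{\gamma!}\Big)^2(2\gamma)!=4^i\,i!\,(n/2)_i,
\]
where we used $\sum_j\binom{2j}jt^j=(1-4t)^{-1/2}$. Dividing by $(n)_{2i}=4^i(n/2)_i((n+1)/2)_i$, we get
\begin{equation}\label{eq:mu}
\int\mu^{2i}\,dz\le i!\,(2/n)^i .
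\end{equation}
For fixed $z$, we have $q=z'^*(zz^*+\bar zz^\top)z'$. The matrix in this expression has eigenvalues $1+\mu$, $1-\mu$ and zeros. The squared moduli of the coordinates of $z'$ in any orthonormal basis are uniform on the simplex. Hence
\begin{equation}\label{eq:ql}
\int q^l\,dz'=\frac{l!}{(n)_l}\sum_{j=0}^l(1+\mu)^j(1-\mu)^{l-j}=\frac{l!}{(n)_l}\sum_{i\ge0}\binom{l+1}{2i+1}\mu^{2i}.
\end{equation}
We have $\binom{l+1}{2i+1}\le(l+1)(l(l-1))^i/(2i+1)!$ and $(2i+1)!\ge4^i(i!)^2$. By \eqref{eq:mu}, the integral in $z$ of the last sum in \eqref{eq:ql} is at most $(l+1)e^{l(l-1)/(2n)}$.

Let $n_1=3n/2\ge\max\{k,n\}$. Using $(1-t)/(1+t)\le e^{-2t}$ for $0\le t\le1$,
\[
\binom kl\frac{l!}{(n)_l}=\prod_{i<l}\frac{k-i}{n+i}\le\Big(\frac kn\Big)^l\prod_{i<l}\frac{1-i/n_1}{1+i/n_1}\le\Big(\frac kn\Big)^le^{-2l(l-1)/(3n)}.
\]
Multiplying the two bounds proves \eqref{eq:terms}.

For \eqref{eq:overlap}, choose $p>1$ and $c_2$ with $pc_1<c_2<1$. For large $n$, the binomial theorem and \eqref{eq:terms} give
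\[
\iint(1+q)^{pk}\le\iint(1+q)^{\lfloor c_2n\rfloor}\le(1-c_2)^{-2}.
\]
By \eqref{eq:mu} and \eqref{eq:ql}, every moment of $\sqrt n\,\omega$ under $dz\,dz'$ is bounded. H\"older's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quad}]
After diagonalising $B$, the variable $X$ is a convex combination of independent $\chi_1^2$ variables. This gives the mean and the variance. By Jensen's inequality, it also gives $\bbE X^{-1/3}\le\bbE(\chi_1^2)^{-1/3}<\infty$. In particular, $\bbE\log^4X\lesssim1$.

Put $v=\|B\|_{\Fr}^2$. By hypercontractivity, $\bbE(X-1)^4\lesssim v^2$. On $\{X\ge1/2\}$, both $\log^2X$ and $X-1-\log X$ are $O((X-1)^2)$. By the Cauchy--Schwarz inequality, the event $\{X<1/2\}$ contributes $O(\bbP(X<1/2)^{1/2})=O(v)$ to the expectation of each. This proves both upper bounds.

For the lower bound, use $X-1-\log X\ge(X-1)^2/(2(1+X))$. The Cauchy--Schwarz and H\"older inequalities give
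\[
-\bbE\log X\ge\frac{(\bbE|X-1|)^2}{2\,\bbE(1+X)}\ge\frac{(\bbE(X-1)^2)^3}{4\,\bbE(X-1)^4}\gtrsim v .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:couple}]
View $\Delta=\Cov Y-\Cov Y_0$ as a self-adjoint operator on the Euclidean space of symmetric matrices, with positive and negative parts $\Delta_\pm$. Let $X_\pm$ be centred Gaussian matrices with covariances $\Delta_\pm$. When the summands are independent, $Y+X_-$ and $Y_0+X_+$ have the same law. Couple the two pairs so that these sums coincide. Then $\|Y-Y_0\|_{\op}\le\|X_+\|_{\op}+\|X_-\|_{\op}$.

Let $\Xi$ be a standard Gaussian element of the space of symmetric matrices, so that $\bbE\|\Xi\|_{\op}\lesssim\sqrt n$. For a unit vector $v$,
\[
\bbE|(\Delta\Xi)v|^2=\sum_{a_2,b_1,b_2}\Big(\sum_{a_1}v_{a_1}\Delta(a_1,a_2;b_1,b_2)\Big)^2\le\|\Delta\|_\flat^2 .
\]
Thus $\bbE(\Delta\Xi)^2$ has operator norm at most $\|\Delta\|_\flat^2$ and trace $\|\Delta\|_{\Fr}^2$. By \eqref{eq:four},
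\[
\bbE\|\Delta\Xi\|_{\op}\lesssim\big(\|\Delta\|_\flat\|\Delta\|_{\Fr}\big)^{1/2}.
\]
For every $\varepsilon>0$, we have $\Delta_\pm\preccurlyeq\varepsilon^2\,\mathrm{Id}+\varepsilon^{-2}\Delta^2$. The expected norm of a centred Gaussian vector is monotone in its covariance, by Jensen's inequality. Therefore
\[
\bbE\|X_\pm\|_{\op}\lesssim\varepsilon\sqrt n+\varepsilon^{-1}\big(\|\Delta\|_\flat\|\Delta\|_{\Fr}\big)^{1/2}.
\]
Optimising over $\varepsilon$ gives the result.
\end{proof}

\end{document}
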